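\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{question}[theorem]{Question}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{claim}{Claim}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tropdist}{d_{\Delta}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\FW}{FW}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\est}{est}
\DeclareMathOperator{\In}{In}
\DeclareMathOperator{\dist}{dist}
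\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}

\title[Computing tropical Fermat--Weber trees]{Tropical Fermat--Weber trees in almost linear time when trees outnumber taxa}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The centroids of tropical $k$-means clustering are Fermat--Weber points for the asymmetric tropical distance. For $m$ equidistant trees on $N$ taxa they arise from a transportation problem with $m\binom N2$ variables, although the trees are described by $O(mN)$ numbers. We give a randomized algorithm that computes an exact Fermat--Weber tree in expected time $(mN+N^2)^{1+o(1)}\log^3W$, if the leaf distances are integers bounded by $W$. For $m\ge N$ and polynomially bounded $W$, this is almost linear in the size of the input. The particular Fermat--Weber point known as the tropical median consensus tree takes additional time $O(\delta^3)$, where $\delta$ is the dimension of the Fermat--Weber set.
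\end{abstract}

\maketitle

\section{Introduction}

A phylogenomic study typically reconstructs one tree for each of many genes, and these trees disagree. Lenzen and Weis \cite{LW26} propose to summarize such data by $k$ consensus trees, which they obtain by \emph{tropical $k$-means clustering}. We first recall their method.

An equidistant tree on $N$ taxa is determined by its $n=\binom N2$ leaf distances, and is thus a point of $\RR^n$. Two points are compared by the \emph{asymmetric tropical distance}
\begin{equation}\label{eq:dist}
 \tropdist(x,y)=\sum_{i=1}^n(y_i-x_i)+n\max_i\,(x_i-y_i).
\end{equation}
A \emph{Fermat--Weber point} of trees $t_1,\dots,t_m$ is a point $y$ that minimizes
\begin{equation}\label{eq:loss}
 \sum_{s=1}^m\tropdist(t_s,y).
\end{equation}
Com\u aneci and Joswig \cite{CJ24} proved that every such point is again an equidistant tree. They single out one of them, the \emph{tropical median consensus tree}, by an averaging rule. Tropical $k$-means alternates between assigning each tree to its nearest centroid and replacing each centroid by the tropical median of its cluster.

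The second step is the expensive one. It is carried out by solving a transportation problem with one variable for each tree and each pair of taxa. Lenzen and Weis report that this quickly becomes too costly in exact arithmetic. They turn to floating point numbers, and then have to repair outputs that are no longer trees \cite[\S4.1]{LW26}.

The transportation problem has about $mN^2/2$ variables, whereas the input consists of $O(mN)$ numbers. No solver that reads all of its coefficients can therefore come close to linear time. We show that, for trees, most of the coefficients never have to be read.

\subsection{Our contribution}
Assume that all leaf distances are integers between $0$ and $W$, where $W\ge2$. Our main result is a randomized algorithm that computes an exact Fermat--Weber tree, together with a certificate of optimality, in expected time
\[
 (mN+N^2)^{1+o(1)}\log^3W
\]
(Theorem~\ref{thm:main}). Suppose that $W$ is polynomially bounded, and ignore factors $(mN)^{o(1)}$. Then we gain a factor $\min\{m,N\}$ over the fastest general flow algorithms. If there are at least as many trees as taxa, the running time is that of reading the input, and hence optimal.

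The averaging rule of \cite{CJ24} can be evaluated in additional time $O(\delta^3)$, where $\delta\le N-2$ is the dimension of the set of Fermat--Weber points (Theorem~\ref{thm:consensus}). This term vanishes if $m$ and $n$ are coprime. In general, the averaging rule contains the median problem for weighted graphs (Proposition~\ref{prop:graph}). The resulting bounds for an iteration of tropical $k$-means are stated in Corollary~\ref{cor:kmeans}. A simpler method for few trees gives a Fermat--Weber tree in expected time $(mN)^{4/3+o(1)}\log^{O(1)}W$ for all $m$ and $N$, when combined with the main result (Corollary~\ref{cor:all}). These bounds are asymptotic, and we have not implemented the algorithms.

The main algorithm maintains a sparse transportation plan. By the three-point condition, mass on one side of a triangle of taxa can be moved to one of the other two sides at no loss. In this way every plan defines a tournament on the pairs that contain a given taxon. Tournaments have many short paths, and this lets each tree reach all $n$ pairs through roughly $N$ auxiliary nodes. We obtain a sparse relaxation of the transportation problem, and a fraction $(mN)^{-o(1)}$ of any solution of the relaxation can be turned back into a plan.

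\subsection{Structure of the paper}
Section~\ref{sec:prelim} fixes the notation and recalls the transportation problem. In Section~\ref{sec:relax} we construct the relaxation. Section~\ref{sec:algo} contains the algorithm and its consequences, and Section~\ref{sec:outlook} lists open questions.

\subsection{Related work}
The closest earlier work is \cite{CJ24}. Using an algorithm of Tokuyama and Nakano \cite{TN95}, it finds a Fermat--Weber point in time $O(n^2m\log^2m)=O(N^4m\log^2m)$ for $m\ge n$ \cite[Corollary~16]{CJ24}. That bound holds for arbitrary points of $\RR^n$ and does not depend on $W$. Sabol, Barnhill, Yoshida and Miura \cite{SBYM24} give minimum-cost flow formulations for a larger family of tropical distances, again with $\Theta(mn)$ arcs. Applying the almost-linear flow algorithms of \cite{CKL22,BCK23} to these formulations takes time $(mN^2)^{1+o(1)}\log W$, which is the best previous bound that we know for polynomially bounded $W$. We use those flow algorithms as a subroutine. For several classical consensus methods, such as majority rule, algorithms with running time $O(mN)$ are known \cite{JSS16}.

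Two of our ingredients have precedents. Axiotis, Karczmarz, Mukherjee, Sankowski and Vladu \cite{AKM21} minimize sums of small submodular functions by repeatedly replacing the residual problem with a flow problem, and our outer loop is in the same spirit. Lemma~\ref{lem:paths} is a counting version of Landau's argument that a vertex of extreme score in a tournament is within two steps of all others \cite{Lan53}.

\section{Tropical medians from a transportation perspective}\label{sec:prelim}

Let $X$ be a set of $N\ge3$ taxa and let $E$ be the set of its $n$ two-element subsets, which we call \emph{pairs}. We write $ab$ for $\{a,b\}$. The \emph{star} $E_a$ consists of the $N-1$ pairs that contain $a$. Two distinct pairs $ab$ and $ac$ of a star span a \emph{triangle}, whose \emph{sides} are $ab$, $ac$ and $bc$.

We identify an equidistant tree with its vector $t\in\RR^E$ of leaf distances. As in \cite{LW26}, pendant edges may have negative length. Thus a \emph{tree} is any vector that satisfies the three-point condition
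\begin{equation}\label{eq:three}
 t(ab)\le\max\{t(ac),t(bc)\}\qquad\text{for all distinct }a,b,c\in X.
\end{equation}
This condition is preserved by adding multiples of the all-ones vector $\one$ and by taking coordinatewise maxima. The distance \eqref{eq:dist} is well defined on the tropical torus $\RR^E/\RR\one$.

The input is a list $\cS=(t_1,\dots,t_m)$ of trees with entries in $\{0,\dots,W\}$. Each is given as a rooted tree in which every inner node stores the distance of the leaves that meet there. We compute with words of $O(\log(mNW))$ bits. After preprocessing in time $O(mN)$, an entry $t_s(e)$ is available in constant time by a lowest common ancestor query \cite{HT84}.

\subsection{Distances between trees}
An order $a_1,\dots,a_N$ of $X$ is \emph{compatible} with $y\in\RR^E$ if
\begin{equation}\label{eq:compatible}
 y(a_ia_j)\ge y(a_{i+1}a_j)\quad\text{and}\quad y(a_ia_j)\ge y(a_ia_{j-1})\qquad\text{for }j\ge i+2.
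\end{equation}
It is \emph{greedy} for $y$ if each $a_{i+1}$ minimizes $y(a_ic)$ over $c\notin\{a_1,\dots,a_i\}$.

\begin{lemma}\label{lem:order}
\leavevmode
\begin{enumerate}
\item If $y$ is a tree, then every depth-first order of its leaves and every greedy order is compatible with $y$.
\item If $a_1,\dots,a_N$ is compatible with $y\in\RR^E$ and $t$ is a tree, then the largest coordinate of $t-y$ is attained at a pair $a_la_{l+1}$.
\end{enumerate}
In particular, $\tropdist(t,y)$ can be computed in time $O(N)$ for trees $t$ and $y$.
\end{lemma}

\begin{proof}
An order is compatible with a tree if every clade is an interval. This holds for depth-first orders. It also holds for greedy orders, because a taxon is strictly closer to the other members of a clade containing it than to the taxa outside.

For (2) let $i<j$. By \eqref{eq:three} there is $l$ with $i\le l<j$ and $t(a_ia_j)\le t(a_la_{l+1})$. By \eqref{eq:compatible} we have $y(a_ia_j)\ge y(a_la_{l+1})$, and (2) follows. Finally, the coordinate sum of a tree is computed in time $O(N)$ from the sizes of its clades.
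\end{proof}

\subsection{Plans and covers}
A \emph{plan} is a map $\pi\colon[m]\times E\to\RR_{\ge0}$ with
\[
 \sum_{e\in E}\pi(s,e)=n\quad\text{for all }s,\qquad \sum_{s=1}^m\pi(s,e)=m\quad\text{for all }e.
\]
Its \emph{value} is $\val(\pi)=\sum_{s,e}\pi(s,e)t_s(e)$. We store only its nonzero entries. The largest value $\OPT$ of a plan is attained by an integral plan. The same holds if the support is restricted to any set that carries a plan.

A \emph{cover} is a pair $(\lambda,y)\in\RR^m\times\RR^E$ with $\lambda_s+y(e)\ge t_s(e)$ for all $s$ and $e$. Its \emph{cost} is $n\sum_s\lambda_s+m\sum_ey(e)$. By linear programming duality, the least cost of a cover is $\OPT$. A plan and a cover are both optimal if and only if
\begin{equation}\label{eq:slack}
 \lambda_s+y(e)=t_s(e)\qquad\text{for all }(s,e)\in\supp\pi .
\end{equation}
For fixed $y$, the cheapest cover has $\lambda_s=\max_e(t_s(e)-y(e))$, and its cost differs from \eqref{eq:loss} by the constant $\sum_{s,e}t_s(e)$. So the Fermat--Weber points are the vectors $y$ that occur in optimal covers. Such a vector equals $\max_s(t_s-\lambda_s\one)$ and is therefore a tree. This description is due to \cite{CJ24}. We write $\FW(\cS)\subseteq\RR^E/\RR\one$ for the set of Fermat--Weber points.

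We solve flow problems with the following result.

\begin{theorem}[{\cite[Theorem~1.1]{BCK23}}]\label{thm:flow}
Consider a network with $A$ arcs, integral demands and capacities bounded by $U$, and integral costs bounded by $C$ in absolute value. An integral minimum-cost flow can be computed in time $A^{1+o(1)}\log U\log C$.
\end{theorem}

An integral optimal dual solution is given by shortest path distances in the residual network. These can be found in expected time $A\log^{O(1)}(A)\log C$ \cite{BNW22}.

\section{A sparse relaxation}\label{sec:relax}

Throughout this section we fix an integral plan $\pi$. Logarithms are to base $2$, and we put
\[
 M=N(m+N),\qquad \beta=2^{\lceil\sqrt{\log M}\rceil},\qquad L=\lceil c_0\log M\rceil,
\]
where $c_0$ is a large absolute constant. A \emph{scale} is one of the numbers $1,\beta,\beta^2,\dots$ that are at most $N-1$. The number $D$ of scales is at most $1+\sqrt{\log M}$. Note that $\beta$, $L$, $D$ and $L^{O(D)}$ are all $M^{o(1)}$.

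We say that a statement holds \emph{with high probability} if it fails with probability at most $1/100$. Each such statement below comes from a union bound over $M^{O(1)}$ events of probability $e^{-\Omega(L)}$. It therefore holds once $c_0$ is large enough.

\subsection{Exchanging mass}
An \emph{owner} of a pair $f$ is an index $s$ with $\pi(s,f)>0$. A \emph{random owner} of $f$ is $s$ with probability $\pi(s,f)/m$. If an owner $s$ of $f$ satisfies $t_s(g)\ge t_s(f)$, then moving mass from $(s,f)$ to $(s,g)$ does not decrease the value. This leads to the following notions.

\begin{definition}
A \emph{link} is an element $(f,g)\in E\times E$ such that a random owner $s$ of $f$ satisfies $t_s(g)\ge t_s(f)$ with probability at least $1/4$. A \emph{chain} from $s\in[m]$ to $e\in E$ is a sequence of pairs $f_0,\dots,f_l=e$ with $l\ge0$, in which every $(f_{i-1},f_i)$ is a link. Its \emph{profit} is $t_s(f_0)$.

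A \emph{routing} is a list of chains with positive integer \emph{amounts}, such that the chains from each $s$ have total amount $n$ and the chains to each $e$ have total amount $m$. Its \emph{value} is the sum of the profits, weighted by the amounts. Its \emph{length} is the total number of terms of its chains. The \emph{load} of a pair $f$ is the total amount of all occurrences of links $(f,g)$ in the chains.
\end{definition}

\begin{lemma}\label{lem:exchange}
Let $K$ be a positive integer and $\theta=1/(9K)$. Suppose we are given a routing of value $R$ and length $\Lambda$ in which all loads are at most $Km$. Then we can compute a plan $\pi'$ with
\[
 \val(\pi')\ge(1-\theta)\val(\pi)+\theta R\qquad\text{and}\qquad\abs{\supp\pi'}\le\abs{\supp\pi}+\Lambda
\]
in expected time $O((\abs{\supp\pi}+\Lambda)\log M)$.
\end{lemma}

\begin{proof}
We keep two arrays, an old one that starts as $(1-\theta)\pi$ and a new one that starts as zero. For a chain $f_0,\dots,f_l$ from $s$ with amount $\alpha$, add $\theta\alpha$ to the new entry $(s,f_0)$. Then, for each link $(f,g)$ of the chain, move a total mass $\theta\alpha$ as follows. Draw random owners $s'$ of $f$ until $t_{s'}(g)\ge t_{s'}(f)$ and the old entry $(s',f)$ is positive. Move as much as is available and still needed from this entry to the new entry $(s',g)$, and repeat if necessary.

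At most $\theta Km=m/9$ is ever taken from the old entries at $f$. Since $1-\theta\ge8/9$, the owners of $f$ whose old entry is exhausted have total probability at most $1/8$. Hence each draw succeeds with probability at least $1/4-1/8$. Each move completes a link or exhausts an old entry. This gives the running time, as a draw takes one binary search.

Let $\pi'$ be the sum of the two arrays at the end. Moves do not change the total mass of a tree, which is therefore $(1-\theta)n+\theta n$. The net effect of a chain on the pairs is to add $\theta\alpha$ to its last term, so each pair has total mass $(1-\theta)m+\theta m$. Thus $\pi'$ is a plan. The initial additions contribute $\theta R$ to the value, and no move decreases it. Finally, a move that exhausts an old entry does not increase the number of nonzero entries. There are at most $\Lambda$ other moves and additions.
\end{proof}

It remains to find a short routing of value at least $\OPT$ with small loads.

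\subsection{Tournaments on the stars}
For every pair $f$ we draw $L$ independent random owners. For distinct pairs $f,g$ of a star, write $f\to g$ if at least half of the owners $s$ drawn for $f$ satisfy $t_s(g)\ge t_s(f)$. If $(f,g)$ is not a link, then $f\to g$ has probability at most $e^{-L/8}$ by Hoeffding's inequality. So with high probability
\begin{equation}\label{eq:arrows}
 f\to g\quad\text{implies that $(f,g)$ is a link.}
\end{equation}

For pairs $f,e$ of a star, write $f\preceq e$ if $f=e$, or $f\to e$, or $f\to g\to e$ for the third side $g$ of their triangle. This relation need not be transitive. It can be tested in time $O(L)$. Let $F(e)=\{f\in E\mid f\preceq e\}$.

\begin{lemma}\label{lem:tournament}
The following hold for any choice of the owners.
\begin{enumerate}
\item Any two pairs $e,f$ of a star satisfy $f\preceq e$ or $e\preceq f$.
\item For $e=ab$, the sets $F(e)\cap E_a$ and $F(e)\cap E_b$ have the same size $\sigma(e)\ge1$. In particular, $\abs{F(e)}=2\sigma(e)-1$.
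\item For every $q>0$, a star contains at most $2q$ pairs $f$ with $\sigma(f)\le q$.
\item For every tree $t$, at least $\sigma(e)$ pairs $f\in F(e)$ satisfy $t(f)\ge t(e)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:three}, each side of a triangle points to at least one of the other two. If neither of two distinct pairs $e,f$ points to the other, then both point to the third side, which points to one of them. This proves (1).

Suppose that $ac\preceq ab$ with $c\ne b$. We show that $bc\preceq ab$. This is clear if $bc\to ab$. Otherwise $bc\to ac$, and $ac\preceq ab$ forces $ac\to ab$, so again $bc\preceq ab$. By symmetry, $F(ab)$ consists of $ab$ and of both pairs $ac,bc$ for certain taxa $c$. This proves (2). There are $\sigma(ab)-1$ such taxa, and for each of them one of $t(ac)$ and $t(bc)$ is at least $t(ab)$. This proves (4).

For (3), let $U$ be the set of pairs in question. By (1), at least $\abs U^2/2$ elements $(f,g)\in U^2$ satisfy $f\preceq g$. By the choice of $U$, at most $q\abs U$ do.
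\end{proof}

We call $\sigma(e)$ the \emph{score} of $e$.

\begin{example}
Suppose that all input trees equal $t$. For pairs of a star, $f\preceq e$ then means $t(f)\le t(e)$, and $\sigma(e)+1$ is the size of the smallest clade of $t$ that contains $e$. For a general plan no single tree explains the relation $\preceq$, and the score serves as a substitute for this size.
\end{example}

Computing all scores by direct counting would take $N^3$ comparisons, so we estimate them.

\begin{lemma}\label{lem:scales}
With high probability, we can compute in time $M^{1+o(1)}$ a scale $\rho(e)$ for every pair $e$ such that $\rho(e)\le\sigma(e)<4\beta\rho(e)$. In that case the sets $Y_{a,r}=\{f\in E_a\mid\rho(f)\le r\}$ satisfy
\begin{equation}\label{eq:size}
 \abs{Y_{a,r}}\le8\beta r\qquad\text{for all taxa $a$ and scales $r$.}
\end{equation}
\end{lemma}

\begin{proof}
Fix a star that contains $e$, and go through the scales $r>1$ in decreasing order. Draw $\lceil L(N-1)/r\rceil$ uniform pairs from the star, and accept $r$ if at least $2L$ of them lie in $F(e)$. Let $\rho(e)$ be the first accepted scale, or $1$ if there is none.

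The expected number of hits is at most $L+1$ if $\sigma(e)<r$, and at least $4L$ if $\sigma(e)\ge4r$. By Chernoff's bound, with high probability all tests of the first kind reject and all tests of the second kind accept. This gives the inequalities for $\rho(e)$. Now \eqref{eq:size} follows from Lemma~\ref{lem:tournament}(3). The time spent on $e$ is $O(L^2N/\rho(e))$, and $\sum_e1/\rho(e)\le8\beta DN$ by \eqref{eq:size}.
\end{proof}

For the rest of the section we fix $\preceq$ and $\rho$, and we assume \eqref{eq:arrows} and the conclusion of Lemma~\ref{lem:scales}. We need one more fact about tournaments.

\begin{lemma}\label{lem:paths}
Let $Y$ be a subset of a star, and put $\In(f)=\{g\in Y\mid g\preceq f\}$ for $f\in Y$. Let $U\subseteq Y$ and $w\in Y$ be such that
\[
 \abs{\In(u)}\le\abs{\In(w)}+\abs U/8\qquad\text{for all }u\in U.
\]
Then at least $\abs U^2/8$ elements $(u,v)\in U\times Y$ satisfy $u\preceq v\preceq w$.
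\end{lemma}

\begin{proof}
Put $U_1=U\cap\In(w)$ and $U_0=U\setminus U_1$. By Lemma~\ref{lem:tournament}(1), at least $\abs{U_1}^2/2$ elements $(u,v)\in U_1^2$ satisfy $u\preceq v$, and all of them count.

Now let $u\in U_0$. Every $v\in\In(w)\setminus\In(u)$ satisfies $u\preceq v\preceq w$, and
\[
 \abs{\In(w)\setminus\In(u)}\ge\abs{\In(u)\setminus\In(w)}-\abs U/8\ge\abs{\In(u)\cap U_0}-\abs U/8 .
\]
The sum of the right hand side over $u\in U_0$ is at least $\abs{U_0}^2/2-\abs U^2/8$. The lemma follows since $\abs{U_0}^2+\abs{U_1}^2\ge\abs U^2/2$.
\end{proof}

\subsection{The network}
We now build a network $\Gamma$. Its nodes are the indices $s\in[m]$, the pairs, and auxiliary nodes called \emph{hubs}.

For each pair $e$, draw $L$ independent uniform elements of $F(e)$. For each drawn $f$ with $\rho(f)>\rho(e)$, add an arc from $f$ to $e$. We call these arcs \emph{shortcuts}.

The hubs are constructed separately for each taxon $a$ and scale $r$ for which $Y=Y_{a,r}$ is not empty. Draw two independent samples, each consisting of $\beta^2L$ independent uniform elements of $Y$. For $Z\subseteq Y$ and $j\in\{1,2\}$, let $\est_j(Z)$ be $\abs Y$ times the fraction of the $j$th sample that lies in $Z$. With $\In(f)$ as in Lemma~\ref{lem:paths}, give each $f\in Y$ the label
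\[
 \iota(f)=\bigl\lfloor1000\est_1(\In(f))/r\bigr\rfloor\in\{0,\dots,8000\beta\}.
\]
For every $i$ in this range there is a hub $h=(a,r,i)$. Put
\begin{align*}
 U(s,h,\tau)&=\{f\in Y\mid\iota(f)\le i,\ t_s(f)\ge\tau\},\\
 V(h,e)&=\{f\in Y\mid\iota(f)\ge i,\ f\preceq e\}.
\end{align*}
The hub $h$ has the following arcs.
\begin{itemize}
\item There is an arc from $s\in[m]$ to $h$ if $\est_2(U(s,h,\tau))\ge r/10$ for some $\tau\in\{0,\dots,W\}$. Its \emph{profit} $p(s,h)$ is the largest such $\tau$.
\item There is an arc from $h$ to $e\in E_a$ if $\rho(e)=r$ and $\est_2(V(h,e))\ge r/10$.
\end{itemize}
Shortcuts and arcs leaving hubs have profit zero. For consecutive arcs $(s,h)$ and $(h,e)$ with $h=(a,r,i)$, let
\[
 T(s,h,e)=\{(u,v,w)\in Y_{a,r}^3\mid t_s(u)\ge p(s,h),\ u\preceq v\preceq w\preceq e\}.
\]

\begin{proposition}\label{prop:network}
The network $\Gamma$ is acyclic, has $M^{1+o(1)}$ nodes and arcs, and can be built in expected time $M^{1+o(1)}$. With high probability it has the following properties.
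\begin{enumerate}
\item Every pair is a side of the triangle of at most $B=O(L^2)$ shortcuts.
\item For all $s\in[m]$ and $e\in E$ there is a path from $s$ to $e$ of profit at least $t_s(e)$.
\item For all consecutive arcs $(s,h)$ and $(h,e)$ with $h=(a,r,i)$, we have $\abs{T(s,h,e)}\ge(r/24)^3$.
\end{enumerate}
\end{proposition}

\begin{proof}
Scales decrease along shortcuts, so $\Gamma$ is acyclic. There are $O(\beta DN)$ hubs, $O(\beta DNm)$ arcs into hubs, $O(\beta n)$ candidates for arcs out of hubs, and at most $Ln$ shortcuts. There are at most $2Dn$ labels. Each label, profit and test needs only one of the samples and takes time $O(\beta^2L^2)$. A uniform element of $F(ab)$ is found by rejection sampling from $E_a\cup E_b$, with $O(N/\sigma(ab))$ trials in expectation. By Lemma~\ref{lem:tournament}(3), the $j$th smallest score in a star is at least $j/2$. Hence
\begin{equation}\label{eq:harmonic}
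 \sum_{e\in E_a}\frac1{\sigma(e)}=O(\log N)\qquad\text{for every }a\in X,
\end{equation}
and the bound on the running time follows.

We prove (1). Fix a pair $f$. At most $L$ shortcuts end in $f$. Any other shortcut whose triangle has the side $f$ ends in a pair $e$ that shares a taxon with $f$. It starts in $f$ or in the third side of the triangle of $e$ and $f$. Each draw for $e$ produces such a shortcut with probability at most $2/\sigma(e)$. By \eqref{eq:harmonic} the expected number is $O(L\log N)$. The draws are independent, so (1) follows from Chernoff's bound.

Next we check the estimates. By \eqref{eq:size} and Hoeffding's inequality, a set $Z\subseteq Y_{a,r}$ that does not depend on the $j$th sample satisfies
\begin{equation}\label{eq:estimate}
 \bigl|\est_j(Z)-\abs Z\bigr|\le r/1000
\end{equation}
except with probability $e^{-\Omega(L)}$. We apply this with $j=1$ to all sets $\In(f)$, and with $j=2$ to all sets $U(s,h,\tau)$ and $V(h,e)$. For fixed $s$ and $h$ there are at most $N$ distinct sets $U(s,h,\tau)$, so the total number of sets is $M^{O(1)}$. We may thus assume \eqref{eq:estimate} for all of them.

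We prove (2). For $s$ and $e$, let $G=\{f\in F(e)\mid t_s(f)\ge t_s(e)\}$. By Lemma~\ref{lem:tournament}(4) we have $\abs G\ge\sigma(e)$. Call $(s,e)$ \emph{high} if at least $\sigma(e)/2$ elements of $G$ have scale greater than $\rho(e)$. These elements then form at least a quarter of $F(e)$, and the draws for $e$ miss them with probability at most $(3/4)^L$. So we may assume that for every high $(s,e)$ there is a shortcut from $G$ to $e$.

Fix $s$ and use downward induction on $r=\rho(e)$. If $(s,e)$ is high, take a shortcut $(f,e)$ with $f\in G$. By induction there is a path from $s$ to $f$ of profit at least $t_s(f)\ge t_s(e)$, and we extend it to $e$.

Suppose that $(s,e)$ is not high, as is always the case at the largest scale. Then at least $\sigma(e)/2\ge r/2$ elements of $G$ have scale at most $r$. Hence $\abs{G\cap Y_{a,r}}\ge r/4$ for one of the two taxa $a\in e$. Let $i$ be a median of the labels on $G\cap Y_{a,r}$, and put $h=(a,r,i)$. Both $U(s,h,t_s(e))$ and $V(h,e)$ contain at least half of $G\cap Y_{a,r}$. By \eqref{eq:estimate}, their estimates are at least $r/8-r/1000>r/10$. Therefore $s,h,e$ is a path and $p(s,h)\ge t_s(e)$.

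We prove (3). Put $U=U(s,h,p(s,h))$ and $V=V(h,e)$. By the definition of the arcs and \eqref{eq:estimate}, both sets have at least $r/12$ elements. For $u\in U$ and $w\in V$ we have $\iota(u)\le i\le\iota(w)$, and so
\[
 \abs{\In(u)}\le\abs{\In(w)}+3r/1000\le\abs{\In(w)}+\abs U/8 .
\]
Applying Lemma~\ref{lem:paths} to each $w\in V$ gives $\abs{T(s,h,e)}\ge\abs V\abs U^2/8\ge(r/24)^3$.
\end{proof}

A \emph{flow} in $\Gamma$ has supply $n$ at each $s\in[m]$, demand $m$ at each pair, and is conserved at the hubs. Since $\Gamma$ is acyclic, no arc carries more than $mn$, and we may use this number as the capacity in Theorem~\ref{thm:flow}. By Proposition~\ref{prop:network}(2), every plan gives a flow whose profit is at least the value of the plan. In particular,
\begin{equation}\label{eq:relax}
 \text{the maximum profit of a flow in $\Gamma$ is at least $\OPT$.}
\end{equation}

\subsection{From flows to routings}
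A path in $\Gamma$ from $s$ to $e$ may have a larger profit than $t_s(e)$. We now show that this profit can nevertheless be collected by a chain, and that the chains can be spread evenly over the pairs.

\begin{proposition}\label{prop:routing}
There is an integer $K=M^{o(1)}$, depending only on $m$ and $N$, with the following property. Suppose that $\Gamma$ satisfies (1) and (3) of Proposition~\ref{prop:network}, and let an integral flow of profit $R$ be given. In expected time $M^{1+o(1)}$ we can compute a routing of length $M^{1+o(1)}$ and value at least $R$. With high probability, all its loads are at most $Km$.
\end{proposition}

\begin{proof}
Decompose the flow into $M^{1+o(1)}$ paths with integer amounts. Each path has the form $s,h,e_0,\dots,e_j$ with $j<D$, and its amount is at most the demand $m$ of its last node. For each path independently, draw a uniform triple $(u,v,w)\in T(s,h,e_0)$. By \eqref{eq:size} and Proposition~\ref{prop:network}(3), rejection sampling needs $O(\beta^3)$ trials in expectation. We obtain a sequence
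\[
 u\preceq v\preceq w\preceq e_0\preceq e_1\preceq\dots\preceq e_j .
\]
Call two consecutive terms a \emph{step}. Omit the steps with equal terms, and replace every other step by the one or two arrows that define it. By \eqref{eq:arrows} the result is a chain from $s$ to $e_j$. Its profit is $t_s(u)\ge p(s,h)$. With the amounts of the paths, these chains form a routing of the required length and value.

The load of a pair $f$ is at most the total amount of the steps whose triangle has the side $f$. We bound this amount separately for shortcuts and for the first three steps.

Put $Q=(B+1)^D$. At most $B$ shortcuts leave any pair, and a path contains fewer than $D$ shortcuts. So at most $Q$ pairs can be reached from a given pair, including itself. Therefore
\begin{equation}\label{eq:through}
 \text{the paths containing a given pair have total amount at most $Qm$.}
\end{equation}
By Proposition~\ref{prop:network}(1), the shortcuts contribute at most $BQm$ to the load of $f$.

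Now fix a taxon $a$, a scale $r$ and distinct $g,g'\in Y=Y_{a,r}$. Consider the paths through the hubs $(a,r,i)$, for all $i$. They have $e_0\in Y$, so their total amount is at most $\abs YQm$ by \eqref{eq:through}. For such a path, each of the steps $(u,v)$ and $(v,w)$ equals $(g,g')$ with probability at most
\[
 \abs Y\big/(r/24)^3=O(\beta/r^2).
\]
The step $(w,e_0)$ can equal $(g,g')$ only if $e_0=g'$. The paths with $e_0=g'$ have total amount at most $Qm$, and for each of them $w=g$ has probability at most
\[
 \abs Y^2\big/(r/24)^3=O(\beta^2/r).
\]
Thus $(g,g')$ occurs among the first three steps of these paths with expected total amount $O(\beta^2Qm/r)$.

For fixed $f$ and $r$, we count the choices of $(a,g,g')$ for which the triangle of $g$ and $g'$ has the side $f$. If $f\in\{g,g'\}$, then $a\in f$, and \eqref{eq:size} leaves $O(\beta r)$ choices. Otherwise $f=bc$ and $\{g,g'\}=\{ab,ac\}$. Then $\rho(ab)\le r$, which means that $ab\in Y_{b,r}$. Applying \eqref{eq:size} at the taxon $b$ again leaves $O(\beta r)$ choices.

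Summing over the scales, the first three steps contribute $O(\beta^3DQm)$ to the expected load of $f$. The contributions of different paths are independent and lie in $[0,3m]$. By Chernoff's bound, with high probability all loads are at most $Km$ for an integer $K=O(BQ+\beta^3DQ+L)$. Since $Q=L^{O(D)}$, we have $K=M^{o(1)}$.
\end{proof}

\section{Computing the centroids}\label{sec:algo}

Algorithm~\ref{al:median} repeats the construction of Section~\ref{sec:relax} until the plan is optimal. We call one pass through its loop a \emph{round}. Each randomized procedure from Section~\ref{sec:relax} is allowed $100$ times its stated time bound. A round is abandoned if one of them exceeds this allowance, or if $\Gamma$ has no flow.

\begin{algorithm}[ht]
\caption{tropical Fermat--Weber tree}\label{al:median}
\begin{algorithmic}[1]
\REQUIRE Trees $t_1,\dots,t_m$ with entries in $\{0,\dots,W\}$
\ENSURE An optimal plan $\pi$ and an optimal cover $(\lambda,y)$
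\STATE Let $\pi$ be the integral plan given by the northwest corner rule
\LOOP
\STATE Compute $\preceq$, the scales and the network $\Gamma$ for $\pi$
\STATE Compute an integral flow in $\Gamma$ of maximum profit $R$
\STATE Turn the flow into a routing (Proposition~\ref{prop:routing})
\STATE Turn the routing into a plan $\pi'$ (Lemma~\ref{lem:exchange})
\STATE Compute a best integral plan $\pi''$ with $\supp\pi''\subseteq\supp\pi'$
\STATE Replace $\pi$ by $\pi''$ if $\val(\pi'')>\val(\pi)$
\IF{$R=\val(\pi)$}
\STATE Compute an integral optimal solution $(\lambda,y)$ of the dual problem \eqref{eq:dual}
\STATE Compute a greedy order $a_1,\dots,a_N$ for $y$
\STATE Stop if \eqref{eq:compatible} holds and $\lambda_s+y(a_la_{l+1})\ge t_s(a_la_{l+1})$ for all $s,l$
\ENDIF
\ENDLOOP
\end{algorithmic}
\end{algorithm}

The dual of the flow problem has a variable $\lambda_s$ for each $s$ and a variable $y(\cdot)$ for each hub and each pair. It reads
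\begin{equation}\label{eq:dual}
\begin{aligned}
 \text{minimize}\quad& n\sum_s\lambda_s+m\sum_{e\in E}y(e)\\
 \text{subject to}\quad& \lambda_s+y(h)\ge p(s,h)\ \text{ for all arcs $(s,h)$},\\
 & y(x')\ge y(x)\ \text{ for all other arcs $(x,x')$}.
\end{aligned}
\end{equation}
The algorithm discards the values of $y$ at the hubs.

\begin{theorem}\label{thm:main}
Let $t_1,\dots,t_m$ be equidistant trees on $N\ge3$ taxa whose leaf distances lie in $\{0,\dots,W\}$, where $W\ge2$. Algorithm~\ref{al:median} computes an exact Fermat--Weber tree, and an optimal plan that certifies it, in expected time
\[
 (mN+N^2)^{1+o(1)}\log^3W .
\]
Its output is always correct.
\end{theorem}

\begin{proof}
Call a round \emph{good} if no allowance is exceeded and the four statements that hold with high probability are true. These are \eqref{eq:arrows}, Lemma~\ref{lem:scales}, Proposition~\ref{prop:network} and Proposition~\ref{prop:routing}. By Markov's inequality and a union bound, each round is good with probability at least $1/2$, whatever happened before. Let $\theta=1/(9K)$ with $K$ as in Proposition~\ref{prop:routing}. We establish three claims.

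\begin{claim}
If the algorithm stops, then $\pi$ and $(\lambda,y)$ are optimal.
\end{claim}
Whenever the procedure of Lemma~\ref{lem:exchange} finishes, its result is a plan and obeys the bound on the support. Neither fact uses that the round is good. So $\pi$ is a plan at all times. If the final test is passed, then $(\lambda,y)$ is a cover by Lemma~\ref{lem:order}(2). Its cost is $R=\val(\pi)$, so both are optimal.

\begin{claim}
The algorithm stops after at most $J_0=O(K\log(mnW))$ good rounds.
\end{claim}
Consider a good round that starts with the plan $\pi$. Then $R\ge\OPT$ by \eqref{eq:relax}. Proposition~\ref{prop:routing} and Lemma~\ref{lem:exchange} give
\begin{equation}\label{eq:progress}
 \OPT\ge\val(\pi'')\ge\val(\pi')\ge(1-\theta)\val(\pi)+\theta R .
\end{equation}
Hence the round multiplies the gap $\OPT-\val(\pi)$ by at most $1-\theta$. The gap is an integer, is at most $mnW$, and never increases. So it is zero after $O(K\log(mnW))$ good rounds.

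In the next good round, \eqref{eq:progress} forces $R=\OPT=\val(\pi)$. Adding the constraints of \eqref{eq:dual} along the paths of Proposition~\ref{prop:network}(2) shows that $(\lambda,y)$ is a cover. It has cost $\OPT$, so $y$ is a tree. By Lemma~\ref{lem:order}(1), the final test is passed.

\begin{claim}
The $j$th round takes expected time $jM^{1+o(1)}\log W$.
\end{claim}
The initial plan has fewer than $m+n$ nonzero entries, and each round adds at most $M^{1+o(1)}$. So the plans of the $j$th round have at most $\min\{jM^{1+o(1)},mn\}$ nonzero entries. The claim follows from the time bounds of Section~\ref{sec:relax} and from Theorem~\ref{thm:flow}. The final test takes time $O(N^2+mN)$.

\smallskip
The number $J$ of rounds is dominated by a sum of $J_0$ independent geometric variables of mean $2$. Thus $J^2$ has expectation $O(J_0^2)=M^{o(1)}\log^2W$, and the total expected time is $M^{1+o(1)}\log^3W$. The vector $y$ is converted into a rooted tree in time $O(N^2)$.
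\end{proof}

\subsection{The tropical median consensus tree}
The set $\FW(\cS)$ is a bounded polytrope, that is, a polytope that is also tropically convex \cite[Theorem~4]{CJ24}. Its \emph{tropical vertices} form the unique minimal set that generates it under $\max$ and the addition of multiples of $\one$. The tropical median consensus tree is their ordinary mean \cite[Definition~20]{CJ24}. The dimension $\delta$ of $\FW(\cS)$ satisfies
\[
 \delta\le\min\{N-1,\gcd(m,n)\}-1;
\]
see \cite{CJ24} and \cite[\S2.2]{LW26}. The tropical vertices of a polytrope are known to be given by shortest paths; see \cite[\S2]{SBYM24}. What we need is a description of $\FW(\cS)$ with far fewer than $mn$ inequalities.

\begin{theorem}\label{thm:consensus}
Under the assumptions of Theorem~\ref{thm:main}, the tropical median consensus tree can be computed exactly in expected time
\[
 (mN+N^2)^{1+o(1)}\log^3W+O(\delta^3).
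\]
\end{theorem}

\begin{proof}
Let $\pi$ and $(\lambda^0,y^0)$ be the output of Algorithm~\ref{al:median}, and form the relation $\preceq$ for $\pi$. Let $(\lambda,y)$ be any optimal cover. If $f\to g$, then some owner $s$ of $f$ has $t_s(g)\ge t_s(f)$. By \eqref{eq:slack},
\[
 y(f)=t_s(f)-\lambda_s\le t_s(g)-\lambda_s\le y(g).
\]
Therefore $f\preceq g$ implies $y(f)\le y(g)$ for all Fermat--Weber points $y$ at once.

We use this to find an order that is greedy for all of them. Choose $a_1$ arbitrarily. Given $a_1,\dots,a_i$, scan the remaining taxa while keeping a candidate $b$, and replace $b$ by the current taxon $c$ if $a_ic\preceq a_ib$. If $b$ is not replaced, then $a_ib\preceq a_ic$ by Lemma~\ref{lem:tournament}(1). So the final candidate $a_{i+1}$ is a nearest remaining taxon to $a_i$ in every Fermat--Weber tree. This takes $O(N^2)$ comparisons.

The optimal covers are now exactly the solutions of \eqref{eq:slack}, \eqref{eq:compatible} and
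\[
 \lambda_s+y(a_la_{l+1})\ge t_s(a_la_{l+1})\qquad\text{for all $s$ and $l$}.
\]
Indeed, these conditions are necessary by Lemma~\ref{lem:order}(1) and sufficient by Lemma~\ref{lem:order}(2). There are $\abs{\supp\pi}+O(M)$ of them.

Put $z=(\lambda^0-\lambda,\,y-y^0)$, and write each equation as two inequalities. Every condition then has the form $z_j\ge z_i-\omega_{ij}$, and $\omega_{ij}\ge0$ because $z=0$ is a solution. Regard it as an arc from $i$ to $j$ of length $\omega_{ij}$. Every solution is constant on each strongly connected component of the arcs of length zero, and we contract these components. The contracted graph has no cycle of length zero, so its solution set is full-dimensional. In an optimal cover $y$ determines $\lambda$, and hence this graph has $\delta+1$ nodes. It is strongly connected because $\FW(\cS)$ is bounded.

For each node $i$, the least solution with $z_i=0$ is $z^i=-\dist(i,\cdot)$. Every solution $z$ equals $\max_i(z^i+z_i\one)$. The points $z^i$ are distinct modulo $\one$, since there is no cycle of length zero. If $z^i$ is a maximum of solutions, then one of these vanishes at $i$ and therefore equals $z^i$. So the points $z^i$ give the tropical vertices. The Floyd--Warshall algorithm finds them in time $O((\delta+1)^3)$. We take their mean in the contracted graph and then expand it to a vector in $\RR^E$.
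\end{proof}

Every Fermat--Weber point of a cluster gives that cluster the same loss. So any of them can serve as its centroid in tropical $k$-means, if one stops when the loss no longer decreases.

\begin{corollary}\label{cor:kmeans}
Under the assumptions of Theorem~\ref{thm:main}, an iteration of tropical $k$-means clustering with exact Fermat--Weber trees as centroids takes expected time
\[
 O(kmN)+(mN+kN^2)^{1+o(1)}\log^3W .
\]
If the centroids are required to be the tropical median consensus trees, it takes additional time at most $O(kN^3)$.
\end{corollary}

\begin{proof}
The assignment step evaluates $km$ distances between trees, each in time $O(N)$ by Lemma~\ref{lem:order}. Then apply Theorem~\ref{thm:main} or Theorem~\ref{thm:consensus} to each nonempty cluster.
\end{proof}

The shortest path computation in Theorem~\ref{thm:consensus} is inherent in the averaging rule, in the following sense.

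\begin{proposition}\label{prop:graph}
Let a complete directed graph on $[\nu]$ have arc lengths in $\{1,\dots,C\}$. In time $O(\nu^2)$ one can construct $\nu$ trees on $2\nu+1$ taxa, with $W=O(\nu C)$, whose tropical median consensus tree yields all the sums $\sum_s\dist(s,u)$ for $u\in[\nu]$ in further time $O(\nu^2)$.
\end{proposition}

\begin{proof}
Let $\omega(s,u)$ be the arc lengths, with $\omega(s,s)=0$. Take $X=\{0,\dots,2\nu\}$, so that $N=2\nu+1$, $m=\nu$ and $n=mN$. For $i<j$, give the pair $ij$ the class $\kappa(j)=\min\{j,N-j\}\in[\nu]$. The class $u$ contains $u+(N-u)=N$ pairs. Define
\[
 t_s(ij)=(C+1)j-\omega(s,\kappa(j)).
\]
This depends only on $j$ and increases with $j$, so $t_s$ is a caterpillar tree.

Let $\pi(s,e)=m$ if $e$ has class $s$, and $\pi(s,e)=0$ otherwise. This is a plan. It satisfies \eqref{eq:slack} with the cover given by $\lambda=0$ and $y(ij)=(C+1)j$, so it is optimal. Hence the optimal covers are given by $\lambda=-z$ and $y(ij)=(C+1)j+z_{\kappa(j)}$, where $z\in\RR^\nu$ satisfies $z_u\ge z_s-\omega(s,u)$ for all $s,u$. As in the previous proof, the tropical vertices correspond to $z=-\dist(s,\cdot)$ for $s\in[\nu]$. Their mean gives all the sums up to a common additive constant. One run of Dijkstra's algorithm determines that constant.
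\end{proof}

Removing the term $O(\delta^3)$ from Theorem~\ref{thm:consensus} would thus solve the median problem for graphs with $\nu$ nodes and polynomially bounded lengths in time $\nu^{2+o(1)}$. That problem is equivalent to all-pairs shortest paths under subcubic reductions \cite{AGV23}.

\subsection{Few trees on many taxa}
If $m$ is much smaller than $N$, then the term $N^2$ dominates in Theorem~\ref{thm:main}. In this range standard tools apply: a cutting plane method, partition refinement, and the threshold rounding familiar from discrete convex analysis \cite{Mur03}.

\begin{proposition}\label{prop:few}
Under the assumptions of Theorem~\ref{thm:main}, and if $m\le N$, an exact Fermat--Weber tree can be computed in expected time $m^2N\log^{O(1)}(NW)$.
\end{proposition}

\begin{proof}
We minimize the convex function
\[
 \phi(\lambda)=n\sum_s\lambda_s+m\sum_e\max_s\,(t_s(e)-\lambda_s),
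\]
whose minimum is $\OPT$. By \eqref{eq:slack}, the coordinates of a minimizer differ by at most $W$. Since $\phi$ is invariant under adding multiples of $\one$, there is a minimizer in $[-W,W]^m$. On this cube $\phi$ varies by at most $4mnW$.

We first evaluate $\phi$ and a subgradient in time $O(mN\log N)$. Refine each $t_s-\lambda_s\one$ to a binary tree. Sort the inner nodes of all these trees by decreasing height, with parents before children. Start with the partition of $X$ into one block. At each node, let $A$ be the smaller of its two child clades, and split every block into its parts inside and outside $A$. This takes time $O(\abs A)$, which sums to $O(N\log N)$ for each tree.

A pair $e$ becomes separated at the first node in this order that is its lowest common ancestor in some tree $s$. That tree attains the maximum for $e$. The number of newly separated pairs can be read from the block sizes. So we obtain $\phi(\lambda)$, and the number $n_s$ of pairs attributed to each $s$. The vector $(n-mn_s)_s$ is a subgradient. The history of the splits is the tree $\max_s(t_s-\lambda_s\one)$.

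The cutting plane method of \cite[Theorem~42]{LSW15} minimizes a convex function on a cube in $\RR^m$ up to $\alpha$ times its variation. In expectation it uses $O(m\log(m/\alpha))$ evaluations and further time $m^3\log^{O(1)}(m/\alpha)$. With $\alpha=1/(8mnW)$ we obtain $\lambda$ with $\phi(\lambda)\le\OPT+1/2$.

For uniform $\xi\in[0,1)$ put $\lambda^\xi_s=\lceil\lambda_s-\xi\rceil$. Since the trees are integral,
\[
 \max_s\,(t_s(e)-\lambda^\xi_s)=\bigl\lfloor\max_s\,(t_s(e)-\lambda_s)+\xi\bigr\rfloor .
\]
So the integer $\phi(\lambda^\xi)$ has expectation $\phi(\lambda)<\OPT+1$, and some $\lambda^\xi$ is optimal. There are at most $m+1$ distinct vectors $\lambda^\xi$, and we evaluate all of them.
\end{proof}

\begin{corollary}\label{cor:all}
Under the assumptions of Theorem~\ref{thm:main}, an exact Fermat--Weber tree can be computed in expected time $(mN)^{4/3+o(1)}\log^{O(1)}W$, for all $m$ and $N$.
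\end{corollary}

\begin{proof}
Use Proposition~\ref{prop:few} if $m\le\sqrt N$, and Theorem~\ref{thm:main} otherwise.
\end{proof}

\section{Outlook}\label{sec:outlook}

Algorithm~\ref{al:median} stores a plan, and every plan has at least $n$ nonzero entries. To remove the term $N^2$ by this method, one would need a compressed representation of plans that survives the exchanges of Lemma~\ref{lem:exchange}.

\begin{question}
Can an exact Fermat--Weber tree be computed in time $(mN)^{1+o(1)}\log^{O(1)}W$ for all $m$ and $N$?
\end{question}

The factors hidden in the exponent $o(1)$ are large, both in Theorem~\ref{thm:flow} and in Section~\ref{sec:relax}. However, the correctness of the output depends neither on the sample sizes nor on the step size $\theta$, because it is checked by the final test. It would be interesting to know how the algorithm performs with small samples and a network simplex solver. We also do not know whether the construction can be derandomized within the same time bound, or whether the dependence on $W$ can be removed.

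\end{document}
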